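\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\x}{\mathbf x}
\newcommand{\hm}{\widehat m}
\newcommand{\om}{\overline m}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Simpson's paradox in urn models]{Time trends and Simpson's paradox
in urn models with random multidrawing and random addition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider two-color urns with multiple drawing, driven by bounded
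responses whose distributions change arbitrarily in time. We ask whether
the pooled sample means can favor one color although the other has the
larger mean at every time-step. For the randomly reinforced urn we prove
that, asymptotically, they cannot. We then find all the symmetric
response-adaptive replacement rules with this property. Among those that
can reward the drawn color, it characterizes the randomly reinforced urn
with affine reinforcement. Finally, we prove a Central Limit Theorem that
requires no convergence of the means, and we obtain a test that keeps its
asymptotic level under arbitrary exogenous trends.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Multiple drawing urn; Randomly reinforced urn;
Simpson's paradox; Time trend; Stable convergence; Response-adaptive design.

\section{Introduction}\label{intro}

In an urn design, two treatments $A$ and $B$ are represented by balls of two
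colors. Units are assigned to the treatments by drawing balls, and their
responses decide which balls are added. In the \emph{randomized
play-the-winner rule} \cite{WD}, a success adds a ball of the drawn color
and a failure adds a ball of the other color. In the \emph{randomly
reinforced urn} \cite{MPS}, the response is the number of added balls, and
they all have the drawn color. After $n$ steps, the treatments are compared
through the \emph{pooled means} $\hm_{A,n}$ and $\hm_{B,n}$, the averages of
all the responses observed on each of them.

For the randomly reinforced urn with single draws and i.i.d.\ responses,
May and Flournoy \cite{MF} proved that the pooled means are asymptotically
normal and justified the two-sample test. Crimaldi, Louis and Minelli
\cite{CLM1,CLM2} allowed samples of random size and correlated responses,
with means $m_{A,n}$ and $m_{B,n}$ that depend on time. Their test was
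extended to several colors and unbounded responses in \cite{YHLB}, and
sequential tests for a related model are given in \cite{YYJ}. In all these
tests the means are assumed to converge, and the Central Limit Theorems of
\cite{YHLB,YYJ} need a polynomial rate. Convergence is also assumed in the
theory of non-homogeneous irreducible urns in \cite{BH}.

We ask what the pooled means measure when this assumption is dropped.
\emph{If $m_{A,n}\ge m_{B,n}$ for every $n$, can $\hm_{B,n}$ exceed
$\hm_{A,n}$ by a fixed amount at arbitrarily large times?} This would be
Simpson's paradox \cite{Si}, with time as the confounder. There is good
reason to expect it. An adaptive design changes its allocation as it runs,
so the two pooled means weight the good and the bad periods differently.
Bias due to a drifting population is indeed a standard objection to
response-adaptive clinical trials (see \cite{Cook} and the review
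\cite{RLLV}). The same issue arises in the other applications proposed in
\cite{CLM2}, since the demand for a product or the appeal of an opinion need
not settle down. We prove three results.

\begin{itemize}
\item \emph{The randomly reinforced urn excludes the paradox}
(Theorem~\ref{th-weights}). Up to a vanishing error, $\hm_{A,n}-\hm_{B,n}$
is a combination of the differences $m_{A,k}-m_{B,k}$, $k\le n$, with
positive weights. This holds even if an adversary who sees the past chooses
the response distributions and the sample sizes.

\item \emph{Classification of the rules} (Theorem~\ref{th-class}). Suppose
that a response $y$ adds $u(y)$ balls of the drawn color and $v(y)$ balls of
the other one, with $u-v$ not constant. The paradox is excluded if and only
if $u-v$ is affine and either $v\equiv0$ or $u\le v$. For every other rule,
including play-the-winner, a deterministic trend produces it almost surely,
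even though $A$ is better by a fixed margin at all times.

\item \emph{Asymptotic normality under arbitrary trends}
(Theorem~\ref{th-clt}). For the randomly reinforced urn with exogenous
responses, no moment of the responses has to converge. With a new standard
error, the difference of the pooled means gives a test of the hypothesis
``$m_{A,n}\le m_{B,n}$ for all $n$''. With the usual standard error, a trend
can double the level.
\end{itemize}

The reason behind the first result is simple. The ratio
$\hm_{A,n}/\hm_{B,n}$ is essentially the present odds of color $A$ in the
urn, divided by the odds of $A$ among the past draws. If $A$ is never worse
than $B$, the proportion of $A$ in the urn can only drift upwards, and so it
stays above its own past average.

The closest technical precedent is due to Berti, Crimaldi, Pratelli and Rigo
\cite{BCPR}. For single draws with equal and convergent means, they proved a
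Central Limit Theorem for the difference between the urn proportion and the
empirical frequency, and the telescoping sum in the proof of
Theorem~\ref{th-weights} is taken from their argument. Lemma~\ref{lem-log}
is a variant of the logarithmic estimates in \cite{MF,CLM2}, and
Lemma~\ref{lem-ode} is the usual differential equation method \cite{Be}. We
are not aware of earlier results on which urn rules preserve the order of
the means under arbitrary trends. As in \cite{CLM2}, responses and sample
sizes are bounded throughout.

Section~\ref{model} describes the model, Section~\ref{main} contains the
three theorems with their proofs, and Section~\ref{test} is devoted to the
test. Three lemmas are proved in Appendix~\ref{app-tech}.
Appendices~\ref{app-aux} and~\ref{app-stable} state the known results that
we use.

\section{Model specification}\label{model}

Fix a finite set $\Y\subset\mathbb R$ of responses and two functions
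$u,v:\Y\to\{0,1,2,\dots\}$ with $u+v\ge1$. We call $(u,v)$ the \emph{rule}
and we set $g=u-v$. Let $C$ be an integer such that $u(y)+v(y)\le C$ and
$|y|\le C$ on $\Y$.

The urn starts with $H_0=a\ge1$ balls of color $A$ and $K_0=b\ge1$ balls of
color $B$. At time $n$, a sample of $N_n$ balls is taken without
replacement. It contains $X_n$ balls of color $A$ and $X'_n=N_n-X_n$ balls
of color $B$. The sample is put back, the two colors give responses
$A_n,B_n\in\Y$, and the composition becomes
\[
H_n=H_{n-1}+u(A_n)X_n+v(B_n)X'_n,\qquad
K_n=K_{n-1}+v(A_n)X_n+u(B_n)X'_n .
\]
Set $S_n=H_n+K_n$ and $Z_n=H_n/S_n$. We are given $\sigma$-fields
$\F_0\subset\G_0\subset\F_1\subset\G_1\subset\cdots$ such that $X_n,A_n,B_n$
are $\F_n$-measurable and:
\begin{itemize}
\item[(A1)] $N_n$ is $\G_{n-1}$-measurable and $1\le N_n\le C\wedge S_{n-1}$;
\item[(A2)] given $\G_{n-1}$, the variable $X_n$ is hypergeometric with
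parameters $N_n$, $S_{n-1}$, $H_{n-1}$;
\item[(A3)] given $\G_{n-1}$, the vector $[A_n,B_n]$ is independent of $X_n$.
\end{itemize}
We write
\[
m_{A,n}=E[A_n|\G_{n-1}],\qquad m_{B,n}=E[B_n|\G_{n-1}],\qquad
\delta_n=m_{A,n}-m_{B,n}.
\]
The responses are \emph{exogenous} if $[A_n,B_n]$ is independent of
$\G_{n-1}\vee\sigma(X_n)$ for every $n$. The means are then deterministic.
The \emph{randomly reinforced urn} (RRU) is the rule
\[
\Y\subset\{1,\dots,C\},\qquad u(y)=y,\qquad v\equiv0 .
\]
The RRU with exogenous responses is the model of \cite{CLM1,CLM2}.

Let $N_{A,n}=\sum_{k\le n}X_k$, $N_{B,n}=\sum_{k\le n}X'_k$ and
$T_n=N_{A,n}+N_{B,n}$. The pooled means are
\[
\hm_{A,n}=\frac{\sum_{k\le n}A_kX_k}{N_{A,n}},\qquad
\hm_{B,n}=\frac{\sum_{k\le n}B_kX'_k}{N_{B,n}}.
\]
Below, the relations $o$, $O$ and $\sim$ hold almost surely, and $c$ denotes
a positive deterministic constant that may change from line to line. We have
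\[
n\le T_n\le Cn,\qquad S_0+T_n\le S_n\le S_0+CT_n .
\]
Since $E[X_k|\G_{k-1}]=N_kZ_{k-1}\ge1/S_{k-1}$, Lemma~\ref{lem-lln} gives
\begin{equation}\label{counts}
N_{A,n}\sim\sum_{k\le n}N_kZ_{k-1}\longrightarrow+\infty
\end{equation}
and, for each function $f$ on $\Y$,
\begin{equation}\label{lln}
\sum_{k\le n}X_k\bigl(f(A_k)-E[f(A_k)|\G_{k-1}]\bigr)=o(N_{A,n}).
\end{equation}
The analogous relations hold for color $B$. In particular, the pooled means
are eventually well defined.

\section{Main results}\label{main}

For the RRU, define the observable quantities
\[
\om_n=\frac{S_n}{S_0+T_n}\in[1,C],\qquad
p_k=N_kZ_{k-1}(1-Z_{k-1}),\qquad
w_{n,k}=\frac{S_n}{N_{A,n}N_{B,n}}\,\frac{p_k}{\om_{k-1}}>0
\]
and
\begin{equation}\label{xi}
\xi_k=(1-Z_{k-1})X_k\Bigl(\frac{A_k}{\om_{k-1}}-1\Bigr)
-Z_{k-1}X'_k\Bigl(\frac{B_k}{\om_{k-1}}-1\Bigr).
\end{equation}

\begin{theorem}[Positive weights]\label{th-weights}
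For the RRU under {\rm(A1)--(A3)}, almost surely
\begin{equation}\label{repr}
\hm_{A,n}-\hm_{B,n}-\sum_{k\le n}w_{n,k}\delta_k\longrightarrow0 .
\end{equation}
Moreover, $\max_{k\le n}w_{n,k}\to0$ and all the limit points of
$\sum_{k\le n}w_{n,k}$ lie in $[1/(2C^2),C]$. Consequently, almost surely on
the event $\{\liminf_n\delta_n\ge0\}$,
\[
\liminf_n\,(\hm_{A,n}-\hm_{B,n})\ge\frac1{2C^2}\liminf_n\delta_n .
\]
\end{theorem}

\begin{proof}
Set $\Pi_n=\sum_{k\le n}p_k$ and $\eta_k=(1-Z_{k-1})X_k+Z_{k-1}X'_k$. Since
$p_k\ge1/(2S_{k-1})$, we have $\Pi_n\to+\infty$. Also $0\le\eta_k\le C$ and
$E[\eta_k|\G_{k-1}]=2p_k$, so $\sum_{k\le n}\eta_k\sim2\Pi_n$ by
Lemma~\ref{lem-lln}.

We first show that
\begin{equation}\label{chain}
(1-o(1))\,\Pi_n\le\frac{N_{A,n}N_{B,n}}{T_n}\le\frac{H_nK_n}{S_n}
\le(2C+o(1))\,\Pi_n .
\end{equation}
By the concavity of $z(1-z)$,
\[
T_n\Pi_n\le\Bigl(\sum_{k\le n}N_kZ_{k-1}\Bigr)
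\Bigl(\sum_{k\le n}N_k(1-Z_{k-1})\Bigr),
\]
and the first inequality follows from \eqref{counts}. The function
$(x,y)\mapsto xy/(x+y)$ increases in each variable, which gives the second.
This function is concave, with gradient $((1-Z_{k-1})^2,Z_{k-1}^2)$ at
$(H_{k-1},K_{k-1})$. Hence $H_kK_k/S_k-H_{k-1}K_{k-1}/S_{k-1}\le C\eta_k$,
which gives the third. The assertions on the weights follow from
\eqref{chain}, because $1\le S_n/T_n\le C+o(1)$ and $1\le\om_k\le C$.

Next, let $D_n=(S_0+T_n)Z_n-(a+N_{A,n})$, so that $D_0=0$. We have
\begin{align*}
S_nD_n&=H_n(b+N_{B,n})-K_n(a+N_{A,n}),\\
N_{A,n}N_{B,n}(\hm_{A,n}-\hm_{B,n})&=(H_n-a)N_{B,n}-(K_n-b)N_{A,n},
\end{align*}
and these two quantities differ by at most $cS_n$. From
\[
S_k(Z_k-Z_{k-1})=(1-Z_{k-1})A_kX_k-Z_{k-1}B_kX'_k
\]
we see that
\[
D_k-D_{k-1}=(S_0+T_k)(Z_k-Z_{k-1})-\bigl[(1-Z_{k-1})X_k-Z_{k-1}X'_k\bigr]
\]
is the expression \eqref{xi} with $\om_k$ in place of $\om_{k-1}$. Since
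$|1/\om_k-1/\om_{k-1}|\le C^2/k$, we obtain
\[
\Bigl|\frac{N_{A,n}N_{B,n}}{S_n}(\hm_{A,n}-\hm_{B,n})-\sum_{k\le n}\xi_k\Bigr|
\le c+c\sum_{k\le n}\frac{\eta_k}k .
\]
For every fixed $j$, the Cauchy--Schwarz inequality gives
$\sum_{j<k\le n}\eta_k/k\le(Cj^{-1}\sum_{k\le n}\eta_k)^{1/2}$. The
right-hand side of the last display is therefore $o(\sqrt{\Pi_n})$.

By (A2) and (A3),
\[
E[\xi_k|\G_{k-1}]
=p_k\Bigl(\frac{m_{A,k}}{\om_{k-1}}-1\Bigr)
-p_k\Bigl(\frac{m_{B,k}}{\om_{k-1}}-1\Bigr)
=\frac{p_k\delta_k}{\om_{k-1}} .
\]
This is where the trend common to the two colors cancels. Thus
$M_n=\sum_{k\le n}(\xi_k-p_k\delta_k/\om_{k-1})$ is a martingale, for both
$(\G_n)$ and $(\F_n)$, and
\begin{equation}\label{decomp}
\hm_{A,n}-\hm_{B,n}-\sum_{k\le n}w_{n,k}\delta_k
=\frac{S_n}{N_{A,n}N_{B,n}}\Bigl(M_n+o\bigl(\sqrt{\Pi_n}\bigr)\Bigr).
\end{equation}
Since $|\xi_k|\le C\eta_k$, we have $E[\xi_k^2|\G_{k-1}]\le cp_k$, and so
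$M_n=o(\Pi_n)$ by Lemma~\ref{lem-lln}. By \eqref{chain},
$S_n/(N_{A,n}N_{B,n})=O(1/\Pi_n)$. This proves \eqref{repr}.
\end{proof}

\begin{remark}[Several colors]
Take an RRU with any finite number of colors, and select two of them. Given
the total number of balls of these two colors in a sample, their split is
hypergeometric. If we keep only the time-steps at which this total is
positive, the two colors form an urn satisfying (A1)--(A3), with the total
as sample size. So Theorem~\ref{th-weights} holds for every pair of colors,
whatever the responses of the others.
\end{remark}

We now turn to general rules. If $g$ is constant, then
$H_n-K_n=a-b+g\cdot(N_{A,n}-N_{B,n})$, so the past allocations alone decide
which color is favored. We leave this case aside.

\begin{theorem}[The rules that exclude the paradox]\label{th-class}
Assume {\rm(A1)--(A3)} and let $g=u-v$ be non-constant.
\begin{itemize}
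\item[(a)] Suppose that $g$ is affine on $\Y$ and that either $v\equiv0$ or
$g\le0$. If $\delta_n\ge0$ almost surely for all $n$, then
\[
\liminf_n\,(\hm_{A,n}-\hm_{B,n})\ge0\qquad\text{a.s.}
\]
\item[(b)] For every other rule there are $\varepsilon>0$, an integer
$L\ge2$ and a deterministic sequence $(\nu_{A,n},\nu_{B,n})$ of pairs of
laws with full support in $\Y$, with the following property. If these are
the conditional laws of $A_n$ and $B_n$ given $\G_{n-1}$, then
\[
\delta_n\ge\varepsilon\ \text{ for all }n
\qquad\text{and}\qquad
\limsup_j\,(\hm_{A,L^j}-\hm_{B,L^j})\le-\varepsilon\quad\text{a.s.}
\]
The sequence takes at most three values and depends only on the rule and
on $C$.
\end{itemize}
\end{theorem}

\begin{proof}
If we exchange the colors and change the sign of all the responses, then
$\delta_n$ and $\hm_{A,n}-\hm_{B,n}$ are unchanged, while $g(y)$ becomes
$g(-y)$. So, when $g(y)=\alpha+\beta y$ is affine, we may assume $\beta>0$.
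We then extend $g$ to the convex hull of $\Y$ by the same formula.

\smallskip\noindent\emph{Part} (a). If $v\equiv0$, the urn is an RRU with
responses $u(A_n)$ and $u(B_n)$. We apply Theorem~\ref{th-weights} and
divide by $\beta$.

Suppose that $g\le0$ and set $G_n=H_n-K_n$. Then
\[
E[G_k-G_{k-1}|\G_{k-1}]
=N_k\bigl[Z_{k-1}g(m_{A,k})-(1-Z_{k-1})g(m_{B,k})\bigr].
\]
Since $g(m_{B,k})\le g(m_{A,k})\le0$, this is non-negative whenever
$Z_{k-1}\le1/2$, that is, whenever $G_{k-1}\le0$. The martingale part $M'$
of $G$ has bounded increments, so $\max_{k\le n}|M'_k|=o(n)$. If $G_n\le0$,
let $l$ be the smallest index such that $G_k\le0$ for all $l\le k\le n$.
Then $G_l\ge-c$ and $G_n\ge G_l+M'_n-M'_l$. Hence $G_n\ge-o(n)$, that is,
$\liminf_nZ_n\ge1/2$. By \eqref{counts}, $N_{A,n}-N_{B,n}\ge-o(n)$ and
$N_{A,n}\ge n/2-o(n)$.

As $g$ is affine, $G_n=a-b+N_{A,n}g(\hm_{A,n})-N_{B,n}g(\hm_{B,n})$.
Therefore
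\[
\beta N_{A,n}(\hm_{A,n}-\hm_{B,n})
=G_n-(a-b)+(N_{A,n}-N_{B,n})\,|g(\hm_{B,n})|\ge-o(n),
\]
and the conclusion follows.

\smallskip\noindent\emph{Part} (b). By a \emph{pair} we mean a pair
$\pi=(\nu_A,\nu_B)$ of laws with full support in $\Y$. We denote by
$m_A,u_A,v_A,g_A$ the $\nu_A$-means of $y,u,v,g$, and similarly for $B$. The
possible values of $m_A$ and $m_B$ form the open interval
$\mathcal I=(\min\Y,\max\Y)$. To \emph{tilt} a pair is to mix $\nu_A$ with a
small mass at $\max\Y$, which strictly increases $m_A$.

If $g$ is not affine, the functions $1,y,g$ are linearly independent on
$\Y$. So some signed measure annihilates $1$ and $y$ and gives $g$ a
positive integral. Adding a small multiple of it to the uniform law, we get
a pair with
\begin{equation}\label{nonaffine}
m_A=m_B,\qquad g_A>g_B .
\end{equation}

\smallskip\noindent\textsc{Case $v\not\equiv0$.}
The normalized state
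\[
\x_n=\frac1{T_n}\Bigl(H_n,\,K_n,\,N_{A,n},\,N_{B,n},\,
\sum_{k\le n}A_kX_k,\,\sum_{k\le n}B_kX'_k\Bigr)
\]
belongs, for $n\ge S_0$, to the compact set $\K$ of the vectors
$\x=(h_A,h_B,n_A,n_B,r_A,r_B)$ with
\[
h_A,h_B,n_A,n_B\ge0,\quad n_A+n_B=1,\quad 1\le h_A+h_B\le C+1,\quad
|r_A|,|r_B|\le C .
\]
For a pair $\pi$, consider on $t\ge1$ the equation
\begin{equation}\label{ode}
\dot\x=f_\pi(z):=z\,(u_A,v_A,1,0,m_A,0)+(1-z)\,(v_B,u_B,0,1,0,m_B),
\end{equation}
where $z=h_A/(h_A+h_B)$. For the solution with $\x(1)=\x\in\K$, put
$\Psi^\pi_t(\x)=\x(t)/t$. This point lies in $\K$ and is jointly continuous
in $(\pi,t,\x)$. By Lemma~\ref{lem-ode}, if $\pi$ is used at the times in
$(n,Ln]$, then $\x_{Ln}=\Psi^\pi_t(\x_n)+o(1)$, where
\[
t=T_{Ln}/T_n\in I(L):=[\,1+(L-1)/C,\ 1+(L-1)C\,].
\]
By Lemma~\ref{lem-eq}, $\Psi^\pi_t$ converges uniformly to a point $\x_\pi$
as $t\to+\infty$. Write $\ell=n_A-n_B$ and $r=r_A-r_B$, and let
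\[
\mathcal O=\{\x\in\K:\ n_An_B>0,\ r_A/n_A<r_B/n_B\},
\]
a relatively open set. We will steer the urn into $\mathcal O$ with three
pairs $\pi^1,\pi^2,\pi^3$, each satisfying $m_A\ge m_B$.

\emph{Step 1. There are $\pi^1,\pi^2$, an integer $L_2$ and
$y_3\in\mathcal I$ such that $r-y_3\ell<0$ on the compact set
$\K_2=\{\Psi^{\pi^2}_t(\x_{\pi^1}):t\in I(L_2)\}$.}

If $g$ is not affine, take $\pi^1$ as in \eqref{nonaffine}, with common mean
$m$. At $\x_{\pi^1}$ we have $\ell>0$ and $r=m\ell$, by Lemma~\ref{lem-eq}.
It suffices to take $y_3>m$, $\pi^2=\pi^1$ and $L_2=1$.

If $g$ is affine, then $g(\max\Y)>0$, because the rule is not covered by
(a). Choose $y_2<y_3$ in $\mathcal I$ with $g(y_2)>0$. Let $\pi^1$ be any
pair with $m_A>m_B$. By Lemma~\ref{lem-eq}, $h_A>h_B$ at $\x_{\pi^1}$. Let
$\pi^2$ consist of two copies of a law with mean $y_2$. For $\pi^2$,
equation \eqref{ode} gives
\[
\dot\ell=\frac{h_A-h_B}{h_A+h_B},\qquad
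\dot h_A-\dot h_B=g(y_2)\,\dot\ell,\qquad \dot r=y_2\,\dot\ell .
\]
Along the solution started at $\x_{\pi^1}$, the difference $h_A-h_B$ is thus
positive and increasing. Since $h_A+h_B\le(C+1)t$, we get
$\ell(t)\to+\infty$. Hence
$r-y_3\ell=\mathrm{const}-(y_3-y_2)\ell\to-\infty$, and any large $L_2$
will do.

\emph{Step 2. There are $\pi^3$ and an integer $L_3$ such that}
\begin{equation}\label{steer}
\Psi^{\pi^3}_{t_3}\Psi^{\pi^2}_{t_2}(\x_{\pi^1})\in\mathcal O
\qquad\text{for all }t_2\in I(L_2),\ t_3\in I(L_3).
\end{equation}
Let $\pi^3$ consist of two copies of a law with mean $y_3$. Along the
solutions of \eqref{ode}, both $r_A-y_3n_A$ and $r_B-y_3n_B$ are constant.
By Lemma~\ref{lem-eq}, $n_A(t)/t$ and $n_B(t)/t$ tend to $1/2$. So,
uniformly over the initial points in $\K$,
\[
t\Bigl(\frac{r_A(t)}{n_A(t)}-\frac{r_B(t)}{n_B(t)}\Bigr)
\longrightarrow2\bigl(r(1)-y_3\ell(1)\bigr).
\]
On $\K_2$ the limit is negative and bounded away from $0$. So any large
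$L_3$ will do.

\emph{Step 3. Conclusion.} By continuity and compactness, \eqref{steer}
remains true after a small tilt of the three pairs, and then $m_A>m_B$ in
each of them. It also remains true if $\x_{\pi^1}$ is replaced by any point
of a small neighborhood. By Lemma~\ref{lem-eq}, there is thus an integer
$L_1\ge2$ such that the compact set
\[
\K_3=\bigl\{\Psi^{\pi^3}_{t_3}\Psi^{\pi^2}_{t_2}\Psi^{\pi^1}_{t_1}(\x):
\ \x\in\K,\ t_i\in I(L_i)\bigr\}
\]
is contained in $\mathcal O$. Put $L=L_1L_2L_3$. For each $n=L^j$, $j\ge0$,
use $\pi^1$ on $(n,L_1n]$, $\pi^2$ on $(L_1n,L_1L_2n]$ and $\pi^3$ on
$(L_1L_2n,Ln]$. At time $1$ use $\pi^1$. By three applications of
Lemma~\ref{lem-ode} and by uniform continuity, the distance from $\x_{L^j}$
to $\K_3$ tends to $0$ almost surely. Therefore
\[
\limsup_j\,(\hm_{A,L^j}-\hm_{B,L^j})\le\max_{\K_3}\,(r_A/n_A-r_B/n_B)<0 .
\]

\smallskip\noindent\textsc{Case $v\equiv0$.}
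Now $u=g$ is not affine. One color may be drawn only $o(n)$ times, so we
follow each color on its own scale. Suppose that a pair $\pi^1$ is used on
$(n/L_1,n]$ and a pair $\pi^2$ on $(n,2n]$, for all $n=L_1(2L_1)^j$,
$j\ge0$, and that $\pi^1$ is used at time $1$. We mark the parameters of the
two pairs with superscripts, and we let $n\to+\infty$ along these values.

Since $N_{A,n}\le H_n\le a+CN_{A,n}$, inequality \eqref{growth} gives
$N_{A,n/L_1}/N_{A,n}\le CL_1^{-\gamma}+o(1)$, where $\gamma=1/C^2$. By
\eqref{lln},
\begin{equation}\label{forget}
|\hm_{A,n}-m^{(1)}_A|\vee|H_n/N_{A,n}-u^{(1)}_A|\le2C^2L_1^{-\gamma}+o(1).
\end{equation}
The variable $\lambda_n=\sum_{n<k\le2n}N_k/S_{k-1}$ eventually belongs to
$[1/(3C^2),C]$. By Lemma~\ref{lem-log},
$H_{2n}/H_n=\exp(u_A^{(2)}\lambda_n)+o(1)$, and in particular
$N_{A,2n}=O(N_{A,n})$. By \eqref{lln},
\begin{gather*}
H_{2n}-H_n=u_A^{(2)}(N_{A,2n}-N_{A,n})+o(N_{A,n}),\\
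\hm_{A,2n}=m_A^{(2)}+\bigl(\hm_{A,n}-m_A^{(2)}\bigr)N_{A,n}/N_{A,2n}+o(1).
\end{gather*}
Combining these relations, we find
\begin{equation}\label{theta}
\hm_{A,2n}=\Theta_{\lambda_n}\bigl(\hm_{A,n},H_n/N_{A,n};
m_A^{(2)},u_A^{(2)}\bigr)+o(1),
\end{equation}
where
\[
\Theta_\lambda(m,x;m',x')=m'+\frac{m-m'}{1+x\,(e^{x'\lambda}-1)/x'} .
\]
The analogues of \eqref{forget} and \eqref{theta} hold for $B$, with the
same $\lambda_n$.

Take $\pi^1$ as in \eqref{nonaffine}, and let $\pi^2$ consist of two copies
of a law with a smaller mean. For $m>m'$ and $\lambda>0$, the function
$\Theta_\lambda$ is strictly decreasing in $x$. Hence
\[
\Theta_\lambda\bigl(m_A^{(1)},u_A^{(1)};m_A^{(2)},u_A^{(2)}\bigr)
<\Theta_\lambda\bigl(m_B^{(1)},u_B^{(1)};m_B^{(2)},u_B^{(2)}\bigr)
\qquad\text{for all }\lambda\in[1/(3C^2),C].
\]
By compactness, the inequality persists, with a uniform gap, after a small
tilt of both pairs and under small changes of the first two arguments on
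each side. For $L_1$ large, \eqref{forget} and \eqref{theta} now give the
conclusion with $L=2L_1$.
\end{proof}

\begin{remark}[A characterization of the RRU]
Suppose that $g$ is non-constant and that some response rewards the drawn
color, in the sense that $u(y)>v(y)$. Then the paradox is excluded exactly
when the urn is an RRU up to an affine recoding of the responses. For
$\Y=\{0,1\}$, the play-the-winner rule $u(y)=y$, $v(y)=1-y$ falls under (b).
The rule $u(y)=y$, $v\equiv1$ can only penalize the drawn color, and it
falls under (a).
\end{remark}

\begin{example}[Play-the-winner]
Run the play-the-winner rule with $N_k=1$ up to time $16n$. Suppose that $A$
succeeds and $B$ fails on $[1,n]$, that both fail on $(n,2n]$, and that both
succeed on $(2n,16n]$. Thus $B$ is never better than $A$. In the first
period only balls of color $A$ are added. In the second, \eqref{ode} gives
$z(t)=(1+t^{-2})/2$, so $A$ collects about $3n/4$ failures and $B$ about
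$n/4$. In the third, $z$ stays equal to $5/8$. The final numbers of draws
are about $21n/2$ and $11n/2$. As $n\to+\infty$, the observed failure rate
tends in probability to $1/14$ for $A$ and to $1/22$ for $B$.
\end{example}

We go back to the RRU, now with exogenous responses. Set
$\mu_k=E[N_k|\F_{k-1}]$ and $Q_k=E[N_k^2|\F_{k-1}]$. We assume that
\begin{equation}\label{cond}
\mu_k\stackrel{a.s.}\longrightarrow N,\qquad
Q_k\stackrel{a.s.}\longrightarrow Q,\qquad
\inf_k\,\bigl(\Var(A_k)\wedge\Var(B_k)\bigr)>0,
\end{equation}
for some random variables $N$ and $Q$. The first two conditions are those of
\cite{CLM2}. Apart from the third, the sequence of the joint laws of
$[A_k,B_k]$ is arbitrary. Define the deterministic functions
\[
\phi_k(z,m,\mu,q)=\frac{q\,z(1-z)\Var(A_k-B_k)
+\mu\,E\bigl[((1-z)A_k+zB_k-m)^2\bigr]}{m^2}
\]
and set
\begin{gather*}
V_n=\sum_{k\le n}Z_{k-1}(1-Z_{k-1})\,\phi_k(Z_{k-1},\om_{k-1},\mu_k,Q_k),
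\qquad\widehat V_n=\sum_{k\le n}\xi_k^2,\\
s_n=\frac{S_n\sqrt{V_n}}{N_{A,n}N_{B,n}},\qquad
\widehat s_n=\frac{S_n\sqrt{\widehat V_n}}{N_{A,n}N_{B,n}} .
\end{gather*}

\begin{theorem}[Asymptotic normality under arbitrary trends]\label{th-clt}
For the RRU with exogenous responses, under \eqref{cond},
\[
\frac1{s_n}\Bigl(\hm_{A,n}-\hm_{B,n}-\sum_{k\le n}w_{n,k}\delta_k\Bigr)
\stackrel{stably}\longrightarrow\mathcal N(0,1).
\]
Moreover, $\liminf_n\widehat s_n/s_n\ge1$ almost surely. If $\delta_n\ge0$
for all $n$, or $\delta_n\le0$ for all $n$, then $\widehat s_n/s_n\to1$
almost surely.
\end{theorem}

\begin{proof}
We have no deterministic normalization for $V_n$, so the martingale Central
Limit Theorem does not apply directly. We will show that the variance
accumulated after time $\epsilon n$ can be predicted at that time, and that
the earlier increments are negligible.

\emph{Step 1. The conditional variances.} Write $z=Z_{k-1}$, $m=\om_{k-1}$
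and $U=X_k-N_kz$. By \eqref{xi},
\[
m\,(M_k-M_{k-1})=N_kz(1-z)(A_k-B_k-\delta_k)+U\bigl((1-z)A_k+zB_k-m\bigr).
\]
Given $\G_{k-1}$, the variable $U$ is centered and independent of the
responses, with variance $N_kz(1-z)(S_{k-1}-N_k)/(S_{k-1}-1)$. The two terms
are therefore conditionally uncorrelated, and
\begin{equation}\label{condvar}
E[(M_k-M_{k-1})^2|\F_{k-1}]=(1+O(1/k))\,(V_k-V_{k-1}).
\end{equation}
We also have the identity
\begin{equation}\label{varid}
z(1-z)\Var(A_k-B_k)+\Var\bigl((1-z)A_k+zB_k\bigr)=(1-z)\Var(A_k)+z\Var(B_k).
\end{equation}
So, on $[0,1]\times[1,C]^2\times[1,C^2]$, the functions $\phi_k$ lie between
two positive constants. They are also Lipschitz there, uniformly in $k$.

Put $J_n=H_n\wedge K_n$, so that $J_n/2\le H_nK_n/S_n\le J_n$. By
\eqref{chain}, the ratios between $V_n$, $\Pi_n$ and $J_n$ eventually lie
between two positive deterministic constants. In view of \eqref{decomp}, it
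is enough to prove that $M_n/\sqrt{V_n}\to\mathcal N(0,1)$ stably.

\emph{Step 2. The late increments.} Fix $\epsilon\in(0,1)$ and let
$j=\lfloor\epsilon n\rfloor$. Define $\F_j$-measurable variables by
$\widetilde H_j=H_j$, $\widetilde K_j=K_j$,
$\widetilde S_k=\widetilde H_k+\widetilde K_k$ and, for $k>j$,
\[
\ln\frac{\widetilde H_k}{\widetilde H_{k-1}}=\frac{\mu_jm_{A,k}}{\widetilde S_{k-1}},
\qquad
\ln\frac{\widetilde K_k}{\widetilde K_{k-1}}=\frac{\mu_jm_{B,k}}{\widetilde S_{k-1}} .
\]
Let $d_k=|\ln(H_k/\widetilde H_k)|\vee|\ln(K_k/\widetilde K_k)|$. Since
$|\ln(S_k/\widetilde S_k)|\le d_k$ and $S_k\wedge\widetilde S_k\ge j$, we
have $|1/S_k-1/\widetilde S_k|\le d_k/j$. Lemma~\ref{lem-log} and the
convergence of $(\mu_k)$ then give
\[
d_k\le o(1)+\frac{C^2}j\sum_{i=j}^{k-1}d_i,\qquad\text{uniformly in }j\le k\le n .
\]
By Gronwall's inequality, $\max_{j\le k\le n}d_k\to0$ almost surely.

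Put $\widetilde Z_k=\widetilde H_k/\widetilde S_k$, and let $\widetilde m_k$
be the point of $[1,C]$ closest to $\widetilde S_k/(\mu_jk)$. By
Lemma~\ref{lem-lln}, $T_k/k\to N$. So the ratios $\widetilde Z_k/Z_k$,
$(1-\widetilde Z_k)/(1-Z_k)$ and $\widetilde m_k/\om_k$ tend to $1$,
uniformly in $j\le k\le n$. Consequently the $\F_j$-measurable variable
\[
\widetilde V_n=1\vee\sum_{j<k\le n}\widetilde Z_{k-1}(1-\widetilde Z_{k-1})\,
\phi_k(\widetilde Z_{k-1},\widetilde m_{k-1},\mu_j,Q_j)
\]
satisfies $\widetilde V_n\sim V_n-V_j$. Here we also used that
$V_n-V_j\ge c\,(n-j)J_j/S_n\to+\infty$.

Consider the martingale difference array
$\mathbf 1_{\{k>j\}}(M_k-M_{k-1})/\widetilde V_n^{1/2}$, $k\le n$. Its terms
are bounded by $c/\widetilde V_n^{1/2}\to0$. By \eqref{condvar}, the sum of
their conditional variances tends to $1$. Theorem~\ref{th-mart} yields
\[
Y_{n,\epsilon}:=(M_n-M_j)/\widetilde V_n^{1/2}
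\stackrel{stably}\longrightarrow\mathcal N(0,1).
\]

\emph{Step 3. The early increments.} We have
\[
E[(M_k-M_{k-1})^2|\F_{k-1}]\le cH_{k-1}/k,\qquad
E[H_k|\F_{k-1}]\le(1+C^2/k)H_{k-1},
\]
and the same bounds with $K$ in place of $H$. Hence
$E[(M_{l'}-M_l)^2|\F_l]\le cJ_l$ whenever $l\le l'\le2l$. So, for $2^i<j$,
the variables $R_i=|M_{2^{i+1}\wedge j}-M_{2^i}|/\sqrt{J_{2^i}}$ satisfy
$E[R_i]\le c$. By \eqref{growth}, there is a finite random variable $\Xi$,
not depending on $n$ or $\epsilon$, such that
\[
\frac{|M_j-M_1|}{\sqrt{J_n}}\le\Xi\sum_{i\ge0:\,2^i<j}(2^i/n)^{\gamma/2}R_i .
\]
The last sum has mean at most $c\,\epsilon^{\gamma/2}$. Inequality
\eqref{growth} also gives $\limsup_nV_j/V_n\le c\,\epsilon^\gamma$. In these
two bounds, $c$ does not depend on $\epsilon$. Since
\[
M_n/\sqrt{V_n}=Y_{n,\epsilon}\,(\widetilde V_n/V_n)^{1/2}+M_j/\sqrt{V_n},
\]
we obtain, for each $x>0$,
\[
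\lim_{\epsilon\to0}\limsup_nP\bigl(|M_n/\sqrt{V_n}-Y_{n,\epsilon}|>x\bigr)=0 .
\]
The stable convergence follows (see Appendix~\ref{app-stable}).

\emph{Step 4. The standard error.} Since $E[\xi_k^4|\F_{k-1}]\le cp_k$,
Lemma~\ref{lem-lln} and \eqref{condvar} give
$\widehat V_n=V_n+V'_n+o(\Pi_n)$, where
\[
0\le V'_n=\sum_{k\le n}E\bigl[(p_k\delta_k/\om_{k-1})^2\big|\F_{k-1}\bigr]
\le c\sum_{k\le n}p_k^2|\delta_k| .
\]
Thus $\liminf_n\widehat V_n/V_n\ge1$. Now let $(\delta_n)$ have constant
sign. By Lemma~\ref{lem-log},
\begin{equation}\label{odds}
\ln\frac{H_n}{K_n}-\sum_{k\le n}\frac{N_k\delta_k}{S_{k-1}}
\quad\text{has almost surely a finite limit.}
\end{equation}
If $\sum_k|\delta_k|/k=+\infty$, then $p_k\to0$, and so $V'_n=o(\Pi_n)$.
Otherwise $Z_n$ has a limit in $(0,1)$ and $\Pi_n$ is of order $n$, while
$\sum_{k\le n}|\delta_k|=o(n)$ by Kronecker's lemma. Again $V'_n=o(\Pi_n)$.
\end{proof}

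\section{Test}\label{test}

In this section we keep the assumptions of Theorem~\ref{th-clt}. For the
hypothesis
\[
H_0:\quad m_{A,n}\le m_{B,n}\ \text{ for all }n,
\]
we propose the critical region
\[
\mathcal C_{n,\theta}=\{\tau_n>q_{1-\theta}\},\qquad
\tau_n=\frac{\hm_{A,n}-\hm_{B,n}}{\widehat s_n},
\]
where $\Phi(q_{1-\theta})=1-\theta$ and $\Phi$ is the standard normal
distribution function. The statistic uses $A_k$ only when $X_k>0$, and $B_k$
only when $X'_k>0$. It needs no model for the trend and no separate estimate
of $N$, $Q$ or the correlation.

\begin{corollary}[Level and power]\label{cor-test}
Let $\theta\in(0,1)$.
\begin{itemize}
\item[(i)] Under $H_0$, $\limsup_nP(\mathcal C_{n,\theta})\le\theta$. If
$\delta_n=0$ for all $n$, then $P(\mathcal C_{n,\theta})\to\theta$.
\item[(ii)] If $\inf_n\delta_n>0$, then $P(\mathcal C_{n,\theta})\to1$.
\item[(iii)] If $\delta_n\ge0$ for all $n$ and $\sum_n\delta_n/n<+\infty$,
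then $P(\mathcal C_{n,\theta})\to1$ if and only if
$n^{-1/2}\sum_{k\le n}\delta_k\to+\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
In each case, Theorem~\ref{th-clt} gives $\tau_n-\kappa_n\to\mathcal N(0,1)$
stably, where
\[
\kappa_n=\widehat V_n^{-1/2}\sum_{k\le n}p_k\delta_k/\om_{k-1}
\]
and $\widehat V_n$ has the order of $\Pi_n$. Under $H_0$ we have
$\kappa_n\le0$, with equality if all the $\delta_k$ vanish. This proves (i).
In (ii), eventually $\kappa_n\ge c\sqrt{\Pi_n}\to+\infty$.

In (iii), $\inf_kp_k>0$ almost surely by \eqref{odds}. So $\kappa_n$ has the
exact order of $n^{-1/2}\sum_{k\le n}\delta_k$, which proves sufficiency. If
the latter sequence is bounded along a subsequence, then
$\kappa=1+\limsup\kappa_n$, taken along it, is almost surely finite. By
stable convergence, along the same subsequence,
$\limsup P(\mathcal C_{n,\theta})\le E[1-\Phi(q_{1-\theta}-\kappa)]<1$.
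\end{proof}

\begin{remark}[Convergent moments]
Suppose that $\delta_n=0$ for all $n$ and that the first and second moments
of $[A_n,B_n]$ converge, with limit variances $\sigma_A^2,\sigma_B^2$ and
limit covariance $c_{AB}$. Let $Z=\lim_nZ_n$. By \eqref{varid},
\[
T_n\widehat s_n^{\,2}\stackrel{a.s.}\longrightarrow
\frac{\sigma_A^2}Z+\frac{\sigma_B^2}{1-Z}
+\Bigl(\frac QN-1\Bigr)(\sigma_A^2+\sigma_B^2-2c_{AB}).
\]
This is the variance found in \cite[Corollary~4.3]{YHLB}, so in this case
the new standard error is equivalent to the known one.
\end{remark}

In general the two differ. We show this for $N_n=1$, when the statistic of
\cite{CLM2} reduces to that of \cite{MF}:
\[
\zeta_n=\frac{\hm_{A,n}-\hm_{B,n}}
{\sqrt{\widehat\sigma^2_{A,n}/N_{A,n}+\widehat\sigma^2_{B,n}/N_{B,n}}} .
\]
Here $\widehat\sigma^2_{A,n}$ and $\widehat\sigma^2_{B,n}$ are the empirical
variances of the observed responses.

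\begin{proposition}[The usual statistic under a trend]\label{prop-usual}
Let $N_k=1$ and $m_{A,k}=m_{B,k}=m_k$ for all $k$. Put
$m^*_n=n^{-1}\sum_{k\le n}m_k$, $Z=\lim_nZ_n$ and
\[
e_k=(1-Z)\Var(A_k)+Z\Var(B_k)+(m_k-m^*_k)^2,\qquad
\Lambda_n=\frac{\sum_{k\le n}e_k\,(m^*_n/m^*_k)^2}{\sum_{k\le n}e_k}.
\]
Then $\zeta_n/\sqrt{\Lambda_n}\to\mathcal N(0,1)$ stably.
\end{proposition}

\begin{proof}
By \eqref{odds}, $Z$ exists and lies in $(0,1)$. By Lemma~\ref{lem-lln},
$\sum_{k\le n}X_kf(A_k)=Z\sum_{k\le n}E[f(A_k)]+o(n)$ for each $f$, and
similarly for $B$. Hence $N_{A,n}/n\to Z$, $\om_n=m^*_n+o(1)$ and
\[
n\,\widehat\sigma^2_{A,n}=\sum_{k\le n}\bigl[\Var(A_k)+(m_k-m^*_n)^2\bigr]+o(n),
\]
with the analogous formula for $B$. The updating identity for sums of
squares,
\[
\sum_{k\le n}(m_k-m^*_n)^2=\sum_{2\le k\le n}\frac k{k-1}(m_k-m^*_k)^2,
\]
shows that the squared denominator of $\zeta_n$ is equivalent to
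$\sum_{k\le n}e_k/(n^2Z(1-Z))$. On the other hand, \eqref{varid} gives
$V_n\sim Z(1-Z)\sum_{k\le n}e_k/(m^*_k)^2$, and
$S_n/(N_{A,n}N_{B,n})\sim m^*_n/(nZ(1-Z))$. So $s_n^2$ is equivalent to
$\Lambda_n$ times the squared denominator of $\zeta_n$. We conclude by
Theorem~\ref{th-clt}.
\end{proof}

If the running averages $m^*_n$ converge, as for a periodic trend, then
$\Lambda_n\to1$ and the usual test remains valid. A rising level can make it
invalid.

\begin{example}
Let $A_k$ and $B_k$ be uniform on $\{m_k-1,m_k+1\}$, where $m_k=4$ if
$j!/2<k\le j!$ for some $j\ge3$, and $m_k=2$ otherwise. Along $n=j!$, the
average $m^*_{\lfloor nt\rfloor}$ tends to $2$ for $0<t\le1/2$ and to
$4-1/t$ for $1/2\le t\le1$. Also $n^{-1}\sum_{k\le n}e_k\to2$. Hence
\[
\Lambda_{j!}\longrightarrow
\frac92\Bigl(\frac18+\int_{1/2}^1\frac{1+t^{-2}}{(4-1/t)^2}\,dt\Bigr)
=\frac32+\frac9{64}\ln3\approx1.654 .
\]
At nominal level $0.05$, the rejection probability of the usual test tends
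to about $0.10$ along these times. For the test based on $\tau_n$ it tends
to $0.05$.
\end{example}

\appendix

\section{Technical results}\label{app-tech}

\begin{lemma}\label{lem-log}
Let $v\equiv0$, and let $(\mathcal H_k)$ be either $(\F_k)$ or $(\G_k)$. Then
\[
\ln H_n-\sum_{k\le n}\frac{E[N_ku(A_k)|\mathcal H_{k-1}]}{S_{k-1}}
\]
has almost surely a finite limit, and the same holds for $K_n$ and $u(B_k)$.
Consequently, with $\gamma=1/C^2$, there are finite random variables
$\rho_l$, tending almost surely to $1$, such that
\begin{equation}\label{growth}
\frac{H_l}{H_n}\vee\frac{K_l}{K_n}\le\rho_l\Bigl(\frac ln\Bigr)^{\gamma}
\qquad\text{for all }1\le l\le n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi_k=u(A_k)X_k/H_{k-1}$, so that $H_k=H_{k-1}(1+\chi_k)$. The integers
$H_{k-1}$ corresponding to the times with $\chi_k>0$ are distinct. Hence
$\sum_k\chi_k^2\le C^4\sum_{i\ge1}i^{-2}$. It follows that
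$\ln H_n-\sum_{k\le n}\chi_k$ converges, and that the martingale
$\sum_{k\le n}(\chi_k-E[\chi_k|\mathcal H_{k-1}])$ is bounded in $L^2$. By
(A2) and (A3),
$E[\chi_k|\mathcal H_{k-1}]=E[N_ku(A_k)|\mathcal H_{k-1}]/S_{k-1}$, which
proves the first assertion. These conditional expectations are at least
$1/(S_0+C^2k)$. Their sum over $l<k\le n$ is therefore at least
$\gamma\ln(n/l)-c/l$, and \eqref{growth} follows.
\end{proof}

The next two lemmas use the notation introduced around \eqref{ode}.

\begin{lemma}\label{lem-ode}
Fix a pair $\pi$ and an integer $L\ge1$. Let $n\to+\infty$ along a
deterministic sequence such that, for $n<k\le Ln$, the conditional laws of
$A_k$ and $B_k$ given $\G_{k-1}$ are given by $\pi$. Then
$\x_{Ln}-\Psi^\pi_{T_{Ln}/T_n}(\x_n)\to0$ almost surely.
\end{lemma}

\begin{proof}
The process $(T_k\x_k)$ has bounded increments, so its martingale part is
$o(k)$. For $n<k\le Ln$, its $k$-th increment has conditional mean
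$N_kf_\pi(Z_{k-1})$. With $t_k=T_k/T_n$ we thus have, uniformly in
$n\le k\le Ln$,
\[
t_k\x_k=\x_n+\sum_{n<i\le k}(t_i-t_{i-1})f_\pi(Z_{i-1})+o(1).
\]
Here $t_i-t_{i-1}\le C/n$ and $t_k\le CL$. The vector field in \eqref{ode}
is bounded and Lipschitz on $\{h_A,h_B\ge0,\ h_A+h_B\ge1\}$. Hence the
solution with $\x(1)=\x_n$ satisfies
\[
\x(t_k)=\x_n+\sum_{n<i\le k}(t_i-t_{i-1})f_\pi(z(t_{i-1}))+O(1/n).
\]
Subtracting and using Gronwall's inequality, we get
$\max_{n\le k\le Ln}|t_k\x_k-\x(t_k)|\to0$.
\end{proof}

\begin{lemma}\label{lem-eq}
Let $v\not\equiv0$. For each pair $\pi$ there is $z_\pi\in(0,1)$, continuous
in $\pi$, such that $\Psi^\pi_t\to\x_\pi:=f_\pi(z_\pi)$ uniformly on $\K$ as
$t\to+\infty$. At $\x_\pi$ we have $h_A/(h_A+h_B)=n_A=z_\pi$. Moreover,
$z_\pi-1/2$ has the same sign as $g_A-g_B$, and it vanishes if $g_A=g_B$.
\end{lemma}

\begin{proof}
By \eqref{ode}, $\dot z=F(z)/(h_A+h_B)$, where
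\[
F(z)=(1-z)\dot h_A-z\dot h_B=(u_A-u_B)z(1-z)+v_B(1-z)^2-v_Az^2 .
\]
Since the laws have full support, $F(0)=v_B>0$ and $F(1)=-v_A<0$. As $F$ is
a polynomial of degree at most two, it has a unique zero $z_\pi$ in $(0,1)$.
It is positive on $[0,z_\pi)$ and negative on $(z_\pi,1]$, and $z_\pi$ is
continuous in $\pi$. Since $h_A+h_B\le(C+1)t$, we get $z(t)\to z_\pi$
uniformly in the initial point. Therefore
\[
\frac{\x(t)}t=\frac1t\Bigl(\x(1)+\int_1^tf_\pi(z(s))\,ds\Bigr)
\longrightarrow f_\pi(z_\pi)
\]
uniformly. The remaining assertions follow from $F(z_\pi)=0$ and
$F(1/2)=(g_A-g_B)/4$.
\end{proof}

\section{An auxiliary result}\label{app-aux}

A square integrable martingale $M$ converges almost surely on
$\{\langle M\rangle_\infty<+\infty\}$, and it is $o(\langle M\rangle_n)$ on
the complement \cite[Sections 12.13--12.14]{Wi}. We use this in the
following form.

\begin{lemma}\label{lem-lln}
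Let $(\chi_k)$ be uniformly bounded and adapted to a filtration
$(\mathcal H_k)$. Let $b_n$ be random variables such that, almost surely,
$b_n\to+\infty$ and $\sum_{k\le n}E[\chi_k^2|\mathcal H_{k-1}]=O(b_n)$. Then
$\sum_{k\le n}(\chi_k-E[\chi_k|\mathcal H_{k-1}])=o(b_n)$ almost surely.
\end{lemma}

\section{Stable convergence}\label{app-stable}

We say that $Y_n\to\mathcal N(0,1)$ \emph{stably} if the convergence in
distribution holds under $P(\cdot|F)$ for every event $F$ with $P(F)>0$. In
this case, for every random variable $W$, the pair $(Y_n,W)$ converges in
distribution to $(Y,W)$, with $Y$ standard normal and independent of $W$.

Suppose that $Y_{n,\epsilon}\to\mathcal N(0,1)$ stably for each $\epsilon$,
and that $\lim_{\epsilon\to0}\limsup_nP(|Y_n-Y_{n,\epsilon}|>x)=0$ for each
$x>0$. Then $Y_n\to\mathcal N(0,1)$ stably, by \cite[Theorem~3.2]{Bi}
applied under each $P(\cdot|F)$.

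The following is a special case of \cite[Corollary~3.1]{HH}.

\begin{theorem}\label{th-mart}
For each $n$, let $(\chi_{n,k})_{k\le n}$ be square integrable martingale
differences with respect to a fixed filtration $(\F_k)$. Suppose that, in
probability and for each $x>0$,
\[
\sum_{k\le n}E[\chi_{n,k}^2|\F_{k-1}]\longrightarrow1,\qquad
\sum_{k\le n}E[\chi_{n,k}^2\mathbf 1_{\{|\chi_{n,k}|>x\}}|\F_{k-1}]
\longrightarrow0 .
\]
Then $\sum_{k\le n}\chi_{n,k}\to\mathcal N(0,1)$ stably.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BH} Z.~D. Bai and F.~Hu. Asymptotic theorems for urn models with
nonhomogeneous generating matrices. \emph{Stochastic Process. Appl.},
80:87--101, 1999.

\bibitem{Be} M.~Bena\"im. Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709,
pages 1--68. Springer, 1999.

\bibitem{BCPR} P.~Berti, I.~Crimaldi, L.~Pratelli, and P.~Rigo. A central
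limit theorem and its applications to multicolor randomly reinforced urns.
\emph{J. Appl. Probab.}, 48(2):527--546, 2011.

\bibitem{Bi} P.~Billingsley. \emph{Convergence of Probability Measures}.
Wiley, second edition, 1999.

\bibitem{Cook} J.~D. Cook. The effect of population drift on adaptively
randomized trials. UT MD Anderson Cancer Center, Department of
Biostatistics, Working Paper 39, 2007.

\bibitem{CLM1} I.~Crimaldi, P.-Y. Louis, and I.~G. Minelli. An urn model
with random multiple drawing and random addition. \emph{Stochastic Process.
Appl.}, 147:270--299, 2022.

\bibitem{CLM2} I.~Crimaldi, P.-Y. Louis, and I.~G. Minelli. Statistical test
for an urn model with random multidrawing and random addition.
arXiv:2206.05515, 2022.

\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its
Application}. Academic Press, 1980.

\bibitem{MF} C.~May and N.~Flournoy. Asymptotics in response-adaptive
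designs generated by a two-color, randomly reinforced urn. \emph{Ann.
Statist.}, 37(2):1058--1078, 2009.

\bibitem{MPS} P.~Muliere, A.~M. Paganoni, and P.~Secchi. A randomly
reinforced urn. \emph{J. Statist. Plann. Inference}, 136:1853--1874, 2006.

\bibitem{RLLV} D.~S. Robertson, K.~M. Lee, B.~C. L\'opez-Kolkovska, and
S.~S. Villar. Response-adaptive randomization in clinical trials: from myths
to practical considerations. \emph{Statist. Sci.}, 38(2):185--208, 2023.

\bibitem{Si} E.~H. Simpson. The interpretation of interaction in contingency
tables. \emph{J. Roy. Statist. Soc. Ser. B}, 13:238--241, 1951.

\bibitem{WD} L.~J. Wei and S.~Durham. The randomized play-the-winner rule in
medical trials. \emph{J. Amer. Statist. Assoc.}, 73:840--843, 1978.

\bibitem{Wi} D.~Williams. \emph{Probability with Martingales}. Cambridge
University Press, 1991.

\bibitem{YHLB} L.~Yang, J.~Hu, J.~Li, and Z.~Bai. Asymptotic properties of a
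multicolored random reinforced urn model with an application to multi-armed
bandits. arXiv:2406.10854, 2024.

\bibitem{YYJ} L.~Yang, X.~Yan, and D.~Jiang. Asymptotic theory and
sequential testing for adaptive bandits. arXiv:2602.22768, 2026.

\end{thebibliography}

\end{document}
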